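# Average Proportionality up to Any Project in Participatory Budgeting with Cost Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peters, Pierczyński and Skowron proved that the Method of Equal Shares satisfies extended justified representation (EJR) up to one project: some member of each cohesive group receives the value of the group's proposal, less one project. For cost utilities, we replace "some member" by the group's average, and "one project" by any unfunded project of the proposal. Our rule runs in polynomial time for arbitrary costs, and the loss of one project is optimal. The guarantee comes from an axiom, average EJR+, that is defined for all additive utilities. We show that it can always be satisfied together with the core up to the largest utility of a single project, though we give no efficient algorithm for this combination. For general additive utilities the axiom protects only some proposals, and there it does not imply EJR up to one project.

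## 1 Introduction

In participatory budgeting (PB), residents vote on which projects their city should fund. A proportional rule should let each group of like-minded residents direct its share of the money. The standard form of this promise is extended justified representation (EJR), due to Aziz et al. (2017) and extended to PB by Peters, Pierczyński and Skowron (2021). The main theorem of the latter paper says that the Method of Equal Shares satisfies EJR up to one project.

EJR makes its promise to only one member of a group. To see what this permits, visit the fictional town of Ladderton, which has 100 residents and a budget of \$100k. The ten residents of Mill Lane all approve ten repairs that cost \$1k each, so their share would pay for exactly these repairs. Suppose that no repair is funded, but that they approve some funded projects elsewhere: \$1k worth for the first resident, \$2k for the second, and so on up to \$10k. Any $s$ of them include someone who receives at least $s$ thousand dollars, so EJR raises no objection on behalf of the repairs. Yet on average they receive only \$5.5k.

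Equal Shares does suffer such losses. Even in committee elections, a group that deserves $\ell$ seats can be held to about $\ell/2$ representatives on average (Lackner and Skowron, 2023; see Filos-Ratsikas et al., 2026, for PB). Proportional Approval Voting (PAV) guarantees an average above $\ell-1$ (Aziz et al., 2018). But Peters, Pierczyński and Skowron show that PAV is not proportional once costs differ.

### Representing the average member

We first consider *cost utilities*, where a voter's utility is the money spent on projects she approves. There are $n$ voters and the budget is $b$.

**Theorem 1.** *For cost utilities and arbitrary costs, one can compute in polynomial time a feasible outcome $W$ with the following property. If all voters in a nonempty group $S$ approve all projects in $T$, and $\mathrm{cost}(T)\le |S|\,b/n$, then*
$$\frac1{|S|}\sum_{i\in S}u_i(W)>\mathrm{cost}(T)-\mathrm{cost}(c)\qquad\text{for every }c\in T\setminus W.$$

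For cost utilities, this strengthens the theorem on Equal Shares and keeps polynomial running time. In Ladderton it guarantees an average above \$9k. No rule can reduce the loss to a fixed smaller fraction of $\mathrm{cost}(c)$ (Example 1).

The rule selects each project together with a group of *sponsors*. It withdraws the project if the sponsors later become too well off on average. A quadratic potential controls this process. Most of the work goes into bounding the number of steps independently of the costs.

### Adding the core

The core also protects groups that are not cohesive. Becker, Greger and Peters (2026) proved that it is nonempty in approval-based committee elections. Skowron (2026a) extended their method to additive utilities and arbitrary costs, with an additive loss of $u_{\max}$, the largest utility of a single project. This loss can exceed the whole entitlement of a group that wants small projects, so his guarantee does not imply EJR up to one project (Example 2). We show that there is no need to choose between the two kinds of guarantee. *Average EJR+* is the axiom behind Theorem 1.

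**Theorem 2.** *Every election with additive utilities and arbitrary costs has a feasible outcome that satisfies average EJR+ and is in the core up to $u_{\max}$.*

### Earlier work, and what we do not prove

Table 1 compares the guarantees for cost utilities. Average EJR+ is an averaged form of the EJR+ axiom of Brill and Peters (2023), which Skowron (2026b) has extended to additive utilities in other ways.

| Source | Groups | Who is protected | Loss | Polynomial time |
|---|---|---|---|---|
| Peters et al. (2021) | cohesive | one member | one project of $T$ | yes |
| Brill et al. (2023) | cohesive | one member | any project of $T\setminus W$ | yes |
| Neoh and Teh (2026) | weakly cohesive | one member | one project of $T$ | yes |
| Skowron (2026a) | all | one member | $u_{\max}$ | not claimed |
| Theorem 1 | cohesive | the average | any project of $T\setminus W$ | yes |
| Theorem 2 | cohesive, and at the same time all | the average; one member | any project of $T\setminus W$; $u_{\max}$ | not claimed |

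*Table 1: Guarantees under cost utilities.*

Our improvement of the theorem on Equal Shares does not reach its full generality. For general additive utilities, average EJR+ protects a proposal only while it contains an unfunded project that is at least as cost-effective as the whole proposal (Proposition 1). We also do not claim full justified representation, which Neoh and Teh achieve up to one project.

## 2 Preliminaries

An election has voters $N=[n]$, a set $C$ of $m$ projects with positive rational costs, a budget $b>0$, and additive utilities $u_i\colon C\to\mathbb Q_{\ge0}$. Free projects can be set aside and added at the end. We assume that $u_{\max}=\max_{i,c}u_i(c)$ is positive.

We measure costs in voter shares, $q(c)=n\,\mathrm{cost}(c)/b$. An outcome $W\subseteq C$ is *feasible* if $q(W)\le n$. Groups of voters are nonempty, and $\bar u_S(W)$ is the average of $u_i(W)$ over $i\in S$. Utilities are *cost utilities* if $u_i(c)\in\{0,\mathrm{cost}(c)\}$ for all $i$ and $c$.

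A group $S$ is *$(\alpha,T)$-cohesive* if $q(T)\le|S|$ and $u_i(c)\ge\alpha(c)\ge0$ for all $i\in S$ and $c\in T$. Write $\alpha(T)=\sum_{c\in T}\alpha(c)$. An outcome $W$ satisfies *EJR up to one project* if every such group has a member $i$ with $u_i(W)\ge\alpha(T)$, or with $u_i(W\cup\{c\})>\alpha(T)$ for some $c\in T$.

An outcome $W$ is in the *core up to $u_{\max}$* if, whenever $q(T)\le|S|$, some $i\in S$ has $u_i(T)<u_i(W)+u_{\max}$. For 0/1 utilities this is the exact core.

## 3 The Sponsorship Rule

### 3.1 Average EJR+

**Definition 1.** A *claim* is a pair $(c,S)$ of a project and a group whose *value* $w=\min_{i\in S}u_i(c)$ is positive. Its *level* is $\lambda=w|S|/q(c)$. The claim is *open* at $W$ if $c\notin W$ and
$$\bar u_S(W)+w\le\lambda .$$
An outcome satisfies *average EJR+* if no claim is open.

The level is the utility that each member could secure if the group spent its entire share on copies of $c$. Adding projects never opens a claim, so an outcome can be completed arbitrarily without losing the property.

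Open claims can be found in polynomial time. For each project $c$, each threshold $w$ among its positive utilities, and each size $s$, test the $s$ worst-off voters with $u_i(c)\ge w$.

**Proposition 1.** *Let $W$ satisfy average EJR+, and let $S$ be $(\alpha,T)$-cohesive with $\alpha(T)>0$. If $c\in T\setminus W$ and $\alpha(c)/q(c)\ge\alpha(T)/q(T)$, then $\bar u_S(W)>\alpha(T)-\alpha(c)$.*

*Proof.* The claim $(c,S)$ has value $w\ge\alpha(c)>0$ and is not open. Since $|S|\ge q(T)\ge q(c)$,
$$\bar u_S(W)>w\Big(\frac{|S|}{q(c)}-1\Big)\ge\alpha(c)\Big(\frac{q(T)}{q(c)}-1\Big)\ge\alpha(T)-\alpha(c).\qquad\square$$

For cost utilities, take $\alpha=\mathrm{cost}$. Then every $c\in T\setminus W$ qualifies, which gives the inequality in Theorem 1.

EJR up to one project follows for cost utilities. Given an $(\alpha,T)$-cohesive group, discard the projects with $\alpha(c)=0$. The others are approved by the whole group, and their total cost is at least $\alpha(T)$. Either they are all funded, or the inequality applies, and then the best-off member meets the requirement.

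**Example 1** (The loss is optimal; cf. Aziz et al., 2018). Let $b=k\ge2$, and arrange $k+1$ unit-cost projects in a cycle. Each project has $k-1$ voters who approve only it. Each adjacent pair has one voter who approves both. Then $n=k(k+1)$, and each project has $n/k$ supporters, who can afford it. Every feasible outcome omits some project, and its supporters have average utility at most $2/(k+1)$. Hence the loss in Theorem 1 cannot be reduced to $\theta\,\mathrm{cost}(c)$ for any fixed $\theta<1$. $\square$

### 3.2 A quadratic potential

A *sponsored outcome* is a set $W$ together with a claim $(c,S_c)$ for each $c\in W$. Write $w_c$ and $\lambda_c$ for the value and level of that claim. The *credit* and the *bill* of voter $i$ are
$$z_i=\sum_{c:\,i\in S_c}w_c,\qquad p_i=\sum_{c:\,i\in S_c}\frac{q(c)}{|S_c|}=\sum_{c:\,i\in S_c}\frac{w_c}{\lambda_c}.$$
Thus $z_i\le u_i(W)$ and $\sum_ip_i=q(W)$. An individual bill may exceed 1. Let $\bar z_S$ be the average credit in $S$, and define
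$$\Psi=\sum_{c\in W}|S_c|\,w_c\Big(\lambda_c-\frac{w_c}2\Big)-\frac12\sum_{i\in N}z_i^2 .$$
This has the form of the potential for weighted congestion games with linear delays (Fotakis et al., 2005). Local search as a route to average guarantees goes back to Aziz et al. (2018).

Adding a project $c$ with sponsors $S$ changes $\Psi$ by
$$|S|\,w\,(\lambda-w-\bar z_S).\tag{1}$$
This is nonnegative if the claim is open. Deleting a project $c\in W$ changes $\Psi$ by its *gain*
$$g_c=|S_c|\,w_c\,(\bar z_{S_c}-\lambda_c).$$

**Lemma 1.** *Every sponsored outcome satisfies*
$$\sum_{c\in W}\frac{g_c}{\lambda_c^2}\ \ge\ q(W)-n+\sum_{i\in N}(p_i-1)^2 .$$

*Proof.* Since $|S_c|w_c/\lambda_c=q(c)$, the left side equals
$$\sum_{i\in N}\Big(\sum_{c:\,i\in S_c}w_c\Big)\Big(\sum_{c:\,i\in S_c}\frac{w_c}{\lambda_c^2}\Big)-q(W).$$
By Cauchy–Schwarz this is at least $\sum_ip_i^2-q(W)$. That equals the right side, because $\sum_ip_i=q(W)$. $\square$

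So an infeasible sponsored outcome always has a project with positive gain. This already gives an algorithm.

**Proposition 2.** *For integer utilities and arbitrary costs, a feasible outcome satisfying average EJR+ can be computed in time polynomial in the input size and $u_{\max}$.*

*Proof.* Start from $W=\emptyset$ and add open claims until none remains. Stop if $W$ is feasible. Otherwise delete a project with positive gain, and repeat.

To count the deletions, replace $|S_c|\lambda_c$ in $\Psi$ by $\Lambda_c=\min\{\lfloor|S_c|\lambda_c\rfloor,\ nmu_{\max}\}$. For an open claim $(c,S)$, the sum $\sum_{i\in S}(z_i+w)$ is an integer, and it is at most both $|S|\lambda$ and $nmu_{\max}$. Hence additions do not decrease the modified potential. A deletion increases it by $w_c(\sum_{i\in S_c}z_i-\Lambda_c)\ge1$. It starts at zero and never exceeds $nm^2u_{\max}^2$. $\square$

### 3.3 Polynomial time for cost utilities

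With cost utilities, this bound can be exponential in the input size. The difficulty is an outcome that exceeds the budget by a tiny amount, so that all gains are tiny. We handle this by refining the search.

Rescale the utilities so that $u_i(c)\in\{0,q(c)\}$. A claim $(c,S)$ now has value $q(c)$ and level $|S|$. Whether or not $c\in W$, define its *excess* as
$$e_W(c,S)=\bar u_S(W\setminus\{c\})+q(c)-|S| .$$
A claim on an unfunded project is open exactly when its excess is at most zero. Put $\mu=1/(2nm)$.

**Definition 2** (Sponsorship Rule). Start with $W=\emptyset$ and repeat the following round.

1. While some claim $(c,S)$ with $c\notin W$ has $e_W(c,S)\le0$, add $c$ with sponsors $S$.
2. If $q(W)\le n$, return $W$.
3. While some claim $(c,S)$ with $c\notin W$ has $e_W(c,S)\le\mu$, add $c$ with sponsors $S$.
4. Choose $c\in W$ with maximum gain. If some claim $(c,S)$ has $e_W(c,S)\le0$, replace $S_c$ by $S$. Otherwise delete $c$.

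Each round takes polynomial time, since among groups of a given size the worst-off supporters of $c$ minimize the excess. The returned outcome is feasible and satisfies average EJR+. By Proposition 1, the next lemma therefore completes the proof of Theorem 1.

**Lemma 2.** *For cost utilities, the Sponsorship Rule stops after $O(n^7m^{11})$ rounds.*

We have not tried to optimize the exponents.

*Proof.* Call the state just before Step 4 a *checkpoint*, and let $g$ be its maximum gain. At a checkpoint, $q(W)>n$ and all levels are at least 1. So Lemma 1 gives $g>0$ and
$$q(W)-n+\sum_i(p_i-1)^2\le mg.\tag{2}$$
For $c\in W$, put $o_c=\bar z_{S_c}-|S_c|$. Then
$$g_c=|S_c|\,q(c)\,o_c\qquad\text{and}\qquad o_c\le e_W(c,S_c).\tag{3}$$

*Each completed round increases $\Psi$ by at least $g/2$.* By (1), Step 1 does not decrease $\Psi$. Step 3 starts from an infeasible outcome, so by (2) the projects it adds cost at most $mg$ in total. By (1), it therefore loses at most $n\mu\cdot mg=g/2$. Step 4 gains at least $g$, because replacing the sponsors is a deletion followed by the addition of an open claim.

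Set
$$\kappa=\frac{\mu}{(m+1)^2},\qquad\Delta=\frac{\kappa^2}{9n^2m}.$$
Call a checkpoint *quiet* if $g<\Delta$, and call a project *large* if $q(c)\ge\kappa$. The potential starts at zero and satisfies
$$\Psi\le\sum_i\big(nz_i-z_i^2/2\big)\le n^3/2.$$
So at most $n^3/\Delta=O(n^7m^7)$ checkpoints are not quiet. It remains to show that a run of consecutive quiet checkpoints has length $O(m^4)$.

By (2), every checkpoint in such a run has $n<q(W)\le n+m\Delta$ and $|p_i-1|\le\sqrt{m\Delta}$ for all $i$. In particular,
$$\text{no bill changes by }\kappa/n\text{ or more between two checkpoints of the run.}\tag{4}$$
Consider the transition from one checkpoint of the run to the next. Let $W$ be the outcome at the first of them, and let $c$ be the project chosen in Step 4. There are three cases.

*Case A: the sponsors of $c$ are replaced.* Excesses depend only on $W$, so the next round adds nothing. By (3), $e_W(c,S_c)\ge o_c>0$, so the new group differs from the old one. Some bill thus changes by at least $q(c)/n$, and (4) shows that $c$ is not large.

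After the replacement, (3) gives $o_c\le0$ for as long as $W$ stays the same, so $c$ is not chosen again during that time. Hence at most $m$ transitions of this kind occur in a row.

*Case B: $c$ is deleted and $o_c>2\mu$.* By (3), $q(c)<\Delta/(2\mu)=nm\Delta$. The projects added in the next round cost at most $q(c)+m\Delta<\kappa$ in total. No large project is deleted or added.

*Case C: $c$ is deleted and $o_c\le2\mu$.* We show that $c$ is large, and that it is replaced by at least one strictly cheaper large project.

By (2) and (3),
$$q(W)-n\le mn\,q(c)\cdot2\mu=q(c),$$
so $W\setminus\{c\}$ is feasible. Every claim on $c$ has positive excess, since $c$ was deleted. Every claim on a project outside $W$ has excess greater than $\mu$, by Step 3, and deleting $c$ lowers this excess by at most $q(c)$. If $q(c)\le\mu$, then no claim is open at $W\setminus\{c\}$, and the rule returns before reaching another checkpoint. Therefore $q(c)>\mu$, and $c$ is large.

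The projects added in the next round cost more than $q(c)-m\Delta>m\kappa$ in total. So one of them, say $a$ with sponsors $S$, is large. Step 3 adds a total cost of at most $m\Delta<\kappa$, so $a$ is added in Step 1.

A voter in $S\setminus S_c$ would see her bill rise by at least $\kappa/n$, contrary to (4). Hence $S\subseteq S_c$, and $(c,S)$ is a claim. It has positive excess, whereas $(a,S)$ was open at a superset of $W\setminus\{c\}$. Thus
$$\bar u_S(W\setminus\{c\})+q(c)>|S|\ge\bar u_S(W\setminus\{c\})+q(a),$$
which gives $q(a)<q(c)$.

*Counting transitions.* Number the projects $1,\dots,m$ from most to least expensive. The sum of the numbers of the large projects in $W$ is unchanged in Cases A and B, and strictly increases in Case C. So Case C occurs at most $m^2$ times in the run.

Suppose that $(m+1)^2$ consecutive transitions all fall under Cases A and B. At least $m+1$ of them fall under Case B, so some project $c$ is deleted twice. Consider the last time it received sponsors before the second deletion. This happened after the first deletion, and by (3) we had $o_c\le\mu$ at that time.

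Each transition in Case A or B increases each credit by less than $\kappa$. So at the second deletion, $o_c\le\mu+(m+1)^2\kappa=2\mu$. This contradicts the condition of Case B. The run therefore has at most $(m^2+1)(m+1)^2$ transitions. $\square$

## 4 Combining Average EJR+ with the Core

**Example 2** (The core up to $u_{\max}$ does not imply EJR up to one project). Take two voters with cost utilities and $b=200$. The first approves one project of cost 100. The second approves 99 other projects of cost 1 each. Funding only the first project is in the core up to $u_{\max}=100$, but it leaves the second voter with nothing. $\square$

To prove Theorem 2, we return to general additive utilities and scale them so that $u_{\max}=1$. Skowron (2026a) maximizes the harmonic entropy of a payment system minus the cost of the outcome. We keep his entropy, but allow a sponsored project to be charged less than its cost. The discount must be large enough to admit every open claim, and small enough to preserve feasibility. Lemma 4 provides these two bounds.

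### 4.1 Harmonic entropy

The definitions and facts in this subsection are from Skowron (2026a, Sections 3–4), who builds on Becker et al. (2026).

A *mass vector* $x$ has finitely many coordinates, with masses $x_j\ge0$ summing to 1 and with weights $a_j>0$. The *density* of coordinate $j$ is $x_j/a_j$. For $t\ge0$, put
$$f_t(x)=\max_{J\ne\emptyset}\frac{\sum_{j\in J}x_j}{t+\sum_{j\in J}a_j},\qquad F(x)=\sum_{\ell\ge0}\Big(\frac1{\ell+1}-f_\ell(x)\Big).$$
Then $f_0(x)$ is the maximum density, and $F$ is finite and concave in the masses. Adding a coordinate of mass zero does not change $F$, and neither does merging coordinates of equal density.

For $s>0$, the number $\tau=f_s(x)$ is the unique positive solution of $\sum_j(x_j-a_j\tau)_+=s\tau$. The vector $\mathcal T_sx$ is obtained by truncating all densities at $\tau$ and placing the removed mass on a new coordinate of weight $s$. Put $\mathcal T_0x=x$. Skowron's Lemma 1 gives
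$$f_t(\mathcal T_sx)=f_{t+s}(x),\qquad F(\mathcal T_sx)-F(x)\ge sf_0(x)\quad(0\le s\le1).\tag{5}$$

Now fix a set $W$ and numbers $z_i(c)\in[0,1]$ for $c\in W$, which we call credits. A *payment system* consists of reserves $r_i\ge0$ and payments $p_i(c)\ge0$ such that:

- $r_i+\sum_cp_i(c)=1$ for each voter;
- $\sum_ip_i(c)\le q(c)$ for each project;
- $p_i(c)=0$ whenever $z_i(c)=0$.

Voter $i$ has the mass vector $x_i$ consisting of her reserve, with weight 1, and her payments for projects with $z_i(c)>0$, with weights $z_i(c)$. Let $\mathcal E(W,z)$ be the maximum of $\sum_iF(x_i)$ over payment systems.

By Skowron's Lemma 2, applied with the credits as utilities, some optimal system is *balanced*. This means that $p_i(c)\le r_iz_i(c)$ for all $i$ and $c$, with equality whenever $c$ is not fully paid. In a balanced system, $f_0(x_i)=r_i>0$.

### 4.2 Bounding gains and losses

For $0<s\le1$ and $a>0$, define
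$$L_s(a)=\sum_{\ell\ge1}\Big(\frac1{a-s+\ell}-\frac1{a+\ell}\Big).$$

**Lemma 3.** *The function $L_s$ is positive, decreasing and convex, and $L_s(a)\le s/a$. The function $\rho\mapsto L_s(1/\rho)$ is strictly increasing and concave.*

*Proof.* Summing a geometric series gives
$$L_s(a)=\int_0^\infty e^{-at}k(t)\,dt,\qquad k(t)=\frac{e^{st}-1}{e^t-1}.$$
Here $k(t)$ is the slope of the secant of the concave function $y\mapsto y^s$ between $1$ and $e^t$. So $k$ is nonincreasing and $0<k\le s$, which proves the first statement. The derivative of $L_s(1/\rho)$ equals $\int_0^\infty te^{-t}k(\rho t)\,dt$. This is positive and nonincreasing in $\rho$. $\square$

**Lemma 4.** *Let $x$ be a mass vector and let $0<s\le1$.*

*(a) If $A\ge0$ and the weights of $x$ sum to at most $A+1$, then $F(\mathcal T_sx)-F(x)\ge L_s(A+s)$.*

*(b) $F(\mathcal T_1x)-F(\mathcal T_{1-s}x)\le L_s(1/f_0(x))$.*

*Proof.* Put $G(t)=1/f_t(x)$. This is a minimum of affine functions with slopes at least 1. Hence $G$ is positive and concave, and $G(t+d)\ge G(t)+d$ for $d\ge0$.

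(a) Taking all coordinates shows that $G(t)\le A+1+t$. By (5),
$$F(\mathcal T_sx)-F(x)=\sum_{\ell\ge0}\Big(\frac1{G(\ell)}-\frac1{G(\ell+s)}\Big)\ge\sum_{\ell\ge0}\Big(\frac1{G(\ell)}-\frac1{G(\ell)+s}\Big).$$
The expression $1/y-1/(y+s)$ decreases in $y$. Substituting $A+1+\ell$ for $G(\ell)$ therefore gives the lower bound $L_s(A+s)$.

(b) We first prove that for $a>0$ and $v\ge a+1$,
$$\frac1{sa+(1-s)v}-\frac1v\le L_s(a)-L_s(v).\tag{6}$$
Equality holds at $v=a+1$, so it suffices to compare derivatives in $v$. Let $h(y)=1/y^2$. By convexity, $h(y+s)\le(1-s)h(y)+s\,h(y+1)$.

Since $sa+(1-s)v\le v-s$, the derivative of the left side is at most
$$h(v)-(1-s)h(v-s)\le s\,h(v-s+1).$$
The derivative of the right side is
$$\sum_{\ell\ge1}\big(h(v-s+\ell)-h(v+\ell)\big)\ge s\sum_{\ell\ge1}\big(h(v-s+\ell)-h(v-s+\ell+1)\big)=s\,h(v-s+1).$$
This proves (6).

By concavity, $G(\ell-s)\ge sG(\ell-1)+(1-s)G(\ell)$. Applying (6) with $a=G(\ell-1)$ and $v=G(\ell)$, we get
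$$F(\mathcal T_1x)-F(\mathcal T_{1-s}x)=\sum_{\ell\ge1}\Big(\frac1{G(\ell-s)}-\frac1{G(\ell)}\Big)\le\sum_{\ell\ge1}\big(L_s(G(\ell-1))-L_s(G(\ell))\big)\le L_s(G(0)).\qquad\square$$

The next two lemmas follow the constructions in Skowron's Lemmas 3 and 4. We include proofs because we need sharper conclusions than he states.

**Lemma 5** (Adding a project). *Fix a balanced optimal system for $(W,z)$. Add a project $c\notin W$ with credits $s_i\in[0,1]$, and put $\Gamma=\sum_i(F(\mathcal T_{s_i}x_i)-F(x_i))$. Then $\Gamma\ge\sum_ir_is_i$, and $\mathcal E$ increases by at least $\min\{\Gamma,q(c)\}$.*

*Proof.* The first statement follows from (5). Replace each $x_i$ by $\mathcal T_{s_i}x_i$, and use the new coordinate as the payment for $c$. No old payment increases. The total payment for $c$ is
$$P=\sum_is_if_{s_i}(x_i)\le\sum_is_ir_i\le\Gamma.$$
If $P\le q(c)$, this is a payment system, and it gains $\Gamma$. Otherwise, mix it with the old system, giving it weight $q(c)/P$. By concavity, the mixture gains at least $\Gamma q(c)/P\ge q(c)$. $\square$

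**Lemma 6** (Deleting a project). *If $q(W)>n$, there are a project $d\in W$ and numbers $\rho_i>0$, for the voters in $S=\{i:z_i(d)>0\}$, such that $\sum_{i\in S}z_i(d)\rho_i<q(d)$ and deleting $d$ lowers $\mathcal E$ by at most $\sum_{i\in S}L_{z_i(d)}(1/\rho_i)$.*

*Proof.* Take a balanced optimal system $(p,r)$. Among all payment systems with $\hat p_i(c)\ge p_i(c)$ for all $i$ and $c$, choose one with maximum total payment. Subject to this, minimize $\sum\hat p_i(c)^2/z_i(c)$, where the sum is over positive credits. Since $q(W)>n$, some project $d$ is not fully paid under $\hat p$, and hence not under $p$ either.

Fix $i\in S$, and put $s=z_i(d)$. Voter $i$ has no reserve left, since otherwise she could pay more for $d$. So her payments $\hat p_i$ form a mass vector $y_i$.

Her density on $d$ is at least $r_i$. If another project had greater density, her payment for it would exceed its original value. Moving a little of that payment to $d$ would then lower the sum of squares. So $d$ has the maximum density $\rho_i=f_0(y_i)$, and $\sum_{i\in S}z_i(d)\rho_i$ is the total payment for $d$, which is less than $q(d)$.

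Payments were raised only on projects that were not fully paid, and these had density exactly $r_i$. The mass of $y_i$ above density $r_i$ is therefore exactly $r_i$, which means that $\mathcal T_1y_i=x_i$.

In $\mathcal T_{1-s}y_i$, the coordinate $d$ and the new coordinate have equal density and total weight 1. Merge them into a reserve. If $s=1$, simply use $d$ as the reserve. Do this for each $i\in S$, and let the other voters keep their original vectors.

No payment exceeds its value in $\hat p$, so this is a payment system for $W\setminus\{d\}$. Voter $i\in S$ loses $F(\mathcal T_1y_i)-F(\mathcal T_{1-s}y_i)$, which is at most $L_s(1/\rho_i)$ by Lemma 4(b). $\square$

### 4.3 The rule

**Definition 3** (Sponsored Entropy Rule). In a *labelled outcome*, each project $c\in W$ is one of the following.

- *Ordinary.* Its credits are $z_i(c)=u_i(c)$, and its *charge* is $q(c)$.
- *Sponsored* by a claim $(c,S)$ with value $w$ and level $\lambda$. Its credits are $w$ for voters in $S$ and zero for the others, and its charge is $|S|\,L_w(\lambda)$.

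The *score* of a labelled outcome is $\mathcal E(W,z)$ minus the sum of the charges. The rule selects a labelled outcome of maximum score, breaking ties in favor of larger $|W|$.

There are finitely many labelled outcomes, so the maximum exists. Credits never exceed utilities. By Lemma 3, a sponsored project is charged at most $|S|w/\lambda=q(c)$.

*Proof of Theorem 2.* Let $W$ be the selected outcome, and fix a balanced optimal payment system for it.

*Feasibility.* Suppose that $q(W)>n$, and take $d$, $S$ and $\rho_i$ from Lemma 6. If $d$ is ordinary, then by Lemma 3 deleting it loses entropy at most $\sum_{i\in S}z_i(d)\rho_i<q(d)$.

If $d$ is sponsored, then $S$ is its group of sponsors. The mean $\bar\rho$ of the $\rho_i$ is less than $q(d)/(w|S|)=1/\lambda$. By Lemma 3, the loss is at most
$$\sum_{i\in S}L_w(1/\rho_i)\le|S|\,L_w(1/\bar\rho)<|S|\,L_w(\lambda).$$
In both cases the loss is less than the charge. Deleting $d$ thus raises the score, a contradiction.

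*Average EJR+.* Suppose that a claim $(c,S)$ is open, and add $c$ sponsored by this claim. The weights of $x_i$ sum to at most $u_i(W)+1$. By Lemmas 4(a) and 3,
$$\Gamma\ge\sum_{i\in S}L_w(u_i(W)+w)\ge|S|\,L_w(\bar u_S(W)+w)\ge|S|\,L_w(\lambda).$$
So both $\Gamma$ and $q(c)$ are at least the charge. By Lemma 5 the score does not decrease, which contradicts the choice of $W$.

*The core.* This part is Skowron's price argument. Every $c\notin W$ satisfies $\sum_ir_iu_i(c)<q(c)$. Otherwise, by Lemma 5, we could add $c$ as an ordinary project without decreasing the score.

Suppose that $q(T)\le|S|$ and that $u_i(T)\ge u_i(W)+1$ for all $i\in S$. Then $T\setminus W$ is nonempty. Since $p_i(c)\le r_iu_i(c)$, each $i\in S$ satisfies
$$\sum_{c\in T\cap W}p_i(c)+r_iu_i(T\setminus W)\ \ge\ 1-r_i-r_iu_i(W\setminus T)+r_iu_i(T\setminus W)\ \ge\ 1 .$$
Summed over $S$, the left side is strictly less than $q(T)\le|S|$, a contradiction. $\square$

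For cost utilities, this single outcome has the guarantee of Theorem 1 and is in the core up to $u_{\max}$. For 0/1 utilities it is in the exact core. Skowron's theorem alone allows each voter's utilities to be normalized separately. Ours uses one common scale, because average EJR+ compares utilities across voters.

## 5 Conclusion

For cost utilities, the guarantee that Equal Shares gives to one member of a cohesive group can be given to the group's average, up to any unfunded project of its proposal, in polynomial time. The same guarantee is compatible with the core up to $u_{\max}$.

Two questions remain. Can the average guarantee be extended to all cohesive groups under general additive utilities? The missing case is a proposal in which every project of at least average cost-effectiveness is already funded. And can an outcome as in Theorem 2 be found in polynomial time?
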